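# Ordinal, Interval or Ratio? Plackett–Luce Weights under Unknown Rank-Dependent Coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of $K$ items is drawn from a Plackett–Luce distribution, and the items on $m$ of its ranks are reported in order, without their ranks. The set of ranks is independent of the ranking and has an unknown distribution. The order of the weights is known to survive this coarsening. We ask how large $m$ must be for more to survive, in the worst case over the coarsening.

Suppose the items form a fixed number $n\ge 3$ of classes of equal weight, each holding a constant fraction of the items. Take two fixed weight profiles that order the classes in the same way. If they are not affinely related, the largest $m$ at which they can generate exactly the same data is $\Theta(\log\log K)$. If they are affinely related but not proportional, it is $\Theta(\log K)$.

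The first threshold also appears for arbitrary weights in a bounded range. For $m=o(\log\log K)$, every continuous nondecreasing distortion of the weights can, up to an arbitrarily small fixed error, be hidden from all tests that use polynomially many observations. Lists of length $C\log\log K$, in contrast, determine ratios of non-negligible weight differences to any fixed accuracy, apart from $O(\log\log K)$ exceptional items.

## 1. Introduction

The Plackett–Luce (PL) model (Luce, 1959; Plackett, 1975) is used both to order items and to say by how much one is preferred to another. Estimation of its weights from incomplete rankings is well understood when the compared items are chosen independently of the ranking (Hajek et al., 2014; Chen et al., 2019), and when the observed positions are known (Khetan & Oh, 2016).

Ahmadi Fahandar, Hüllermeier and Couso (2017) introduced *rank-dependent coarsening*, in which an unknown mechanism selects positions and the observer sees only the items that occupy them. They distinguished three goals: learning the whole model, learning the weights, and learning their order. They showed that the third is attainable from pairs, since coarsening preserves pairwise majorities. For the second, they pointed out that estimates which ignore the coarsening are biased. Later work treats broader ranking and censoring models, again with an ordinal target, the top-$k$ items (Migali et al., 2026).

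This paper concerns the second goal. We ask what any method can learn about the weights when rank dependence is the only assumption on the coarsening. The answer depends on the length $m$ of the reported lists, and it passes through three of the measurement scales of Stevens (1946). For fixed weight profiles on $n\ge3$ classes of linear size, we prove the following.

| List length | What the distribution of the data determines, in the worst case |
|---|---|
| $2\le m\ll\log\log K$ | the order of the weights, and no more |
| $\log\log K\ll m\ll\log K$ | the weights up to $\theta\mapsto\alpha\theta+b$, and no more |
| $m\gg\log K$ | the weights up to scaling, hence the PL distribution |

The negative entries are exact: the two distributions coincide, so no sample size helps. This is a question of partial identification in the sense of Manski (2003).

After fixing the notation (Section 2) and the problem (Section 3), we derive constraints that hold for every coarsening (Section 4). We then establish the two thresholds (Section 5) and give results for arbitrary bounded weights, including evenly spaced ones (Section 6). That section borrows two classical ideas: subordination of Laplace transforms (Schilling et al., 2012) and lower bounds by moment matching (Lepski et al., 1999; Wu & Yang, 2020). All proofs are in the supplementary material at the end.

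## 2. Preliminaries and Notation

Items are identified with the elements of $[K]=\{1,\dots,K\}$. Weight vectors lie in $[1,B]^K$ for a fixed $B>1$. The PL probability of an ordering $(i_1,\dots,i_K)$ is

$$\prod_{k=1}^K\frac{\theta_{i_k}}{\theta_{i_k}+\dots+\theta_{i_K}}. \tag{1}$$

Equivalently, each item $i$ has an independent exponential *clock* $X_i$ of rate $\theta_i$, and the items are sorted by increasing clock (Yellott, 1977).

A *list* $\tau=(i_1,\dots,i_m)$ is an ordering of $m$ distinct items. We speak of *places* in a list and of *ranks* in the full ranking. For a measure or density $\sigma$ on $[0,\infty)^m$, we write $\hat\sigma(y)=\int e^{-\langle y,t\rangle}\,d\sigma(t)$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the quantities declared fixed, but never on $K$, $m$ or the coarsening. Throughout, $K$ is sufficiently large in terms of the fixed quantities.

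## 3. Setting and Problem

### 3.1 The Data Generating Process

A *coarsening of length $m$* is a distribution $\lambda$ on the $m$-element sets of ranks. An observation is the list of the items that a PL ranking puts on an independent set of ranks drawn from $\lambda$. Its distribution is denoted by $q=q_{\theta,\lambda}$.

We encode the rank set $\{r_1+1,\dots,r_m+m\}$ by the vector $r$, where $0\le r_1\le\dots\le r_m\le K-m$. For a set $S$ of items, let $R^S_a(t)$ be the number of $k\notin S$ with $X_k<t_a$. If $\tau$ consists of the items in $S$, conditioning on their clocks gives

$$q(\tau)=\prod_{a=1}^m\theta_{i_a}\int_{0<t_1<\dots<t_m}e^{-\sum_a\theta_{i_a}t_a}\;\mathbb E\,\lambda\big(R^S(t)\big)\,dt. \tag{2}$$

The last factor depends on $S$, but not on the order of its elements.

### 3.2 Distinguishing Weight Vectors

**Definition 1:** Let
$$d_m(\theta,\theta')=\min_{\lambda,\lambda'}\ \mathrm{TV}\big(q_{\theta,\lambda},\,q_{\theta',\lambda'}\big),$$
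where TV is the total variation distance and $\lambda,\lambda'$ range over coarsenings of length $m$.

If $d_m=0$, no test can distinguish $\theta$ from $\theta'$ under all coarsenings. Otherwise, a test with error probability at most $1/3$ under all coarsenings needs $\Omega(1/d_m)$ observations, and $O(1/d_m^2)$ suffice. Indeed, the two families of distributions are convex and compact. By the minimax theorem, a single $[0,1]$-valued statistic separates their expectations by $d_m$, and Hoeffding's inequality applies.

The distance $d_m$ is nondecreasing in $m$, because deleting the last listed item again gives a rank-dependent coarsening. Below, primes always refer to the model $(\theta',\lambda')$.

## 4. Constraints that Survive Coarsening

The first lemma is a quantitative form of the order preservation found by Ahmadi Fahandar et al. (2017, Lemmas 2 and 3).

**Lemma 2:** For every coarsening of length $m$ and every list, $q(\tau)\ge K^{-Cm}$. If $i$ precedes $j$ in $\tau$, if $\theta_i\geq\theta_j$, and if $\tilde\tau$ is obtained by exchanging them, then
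$$q(\tau)\ge\Big(1+\frac{\theta_i-\theta_j}{BK}\Big)q(\tilde\tau).$$

Thus, for $m\ge2$, the first two places reveal the order of the weights from a sample that is polynomial in $K$ and in the inverse of the smallest gap. The next lemma extracts information on the differences of the weights.

**Definition 3:** Given $\theta,\theta'$ and $\gamma>0$, a triple of items $(i,j,k)$ is *$\gamma$-bent* if the four differences below are all at least $\gamma$ and
$$\left|\log\frac{\theta_k-\theta_j}{\theta_j-\theta_i}-\log\frac{\theta'_k-\theta'_j}{\theta'_j-\theta'_i}\right|\ge\gamma.$$

**Lemma 4:** Fix $\gamma>0$ and let $m=2J+3$. Suppose there are $J+1$ disjoint $\gamma$-bent triples, and that $|q(\tau)-q'(\tau)|\le K^{-2}q(\tau)$ for all lists made of their items. Then $J\le C\log\log K$.

The idea is that the log-odds of exchanging two items, divided by their weight difference, measure a hidden time span. Along nested pairs of places, these spans must increase in both models. Bent triples force them to increase geometrically, and they cannot exceed $Cm\log K$.

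## 5. Identifiability Thresholds

### 5.1 Weight Classes

In this section we fix $n\ge3$, $\kappa>0$ and two *profiles* $x_1<\dots<x_n$ and $x'_1<\dots<x'_n$ in $[1,B]$. The items are divided into $n$ classes, each of size at least $\kappa K$. An item of class $k$ has weight $x_k$ under $\theta$ and $x'_k$ under $\theta'$.

The *pattern* $w\in[n]^m$ of a list records the classes of its items. All lists with pattern $w$ have the same probability, denoted by $Q(w)$. We write $\mathbb E_w$ for expectation given such a list, and $T_a$ for the clock of the item in place $a$.

**Lemma 5:** Let $m\le\log^2K$ and $\beta=1/(16B)$. Let $\tilde w$ arise from $w$ by lowering the class in place $a$ from $k$ to $l<k$. Define the *slope* of this step by
$$s=\frac1{x_k-x_l}\log\frac{Q(\tilde w)/x_l}{Q(w)/x_k}.$$
Then, for every coarsening,
$$\mathbb E_wT_a-CK^{-\beta}\ \le\ s\ \le\ \mathbb E_{\tilde w}T_a+CK^{-\beta}.$$

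This lemma restricts what a coarsening can do. It also lets us build coarsenings with a prescribed effect.

**Definition 6:** Let $v_1,\dots,v_m\in(0,\infty)^n$. A *schedule* for the profile $x$, with these targets and horizon $H$, is an array of times $t_{a,l}\in[1,H]$, $a\in[m]$, $l\in[n]$, with two properties. First, $t_{a+1,k}\ge t_{a,l}+1$ for all $a<m$ and all $k,l$. Second, the matrices
$$(M_a)_{k,l}=\frac{x_ke^{-x_kt_{a,l}}/v_{a,k}}{x_le^{-x_lt_{a,l}}/v_{a,l}}$$
satisfy $\|M_a-I\|_\infty\le1/4$ in the maximum row sum norm.

**Lemma 7:** There is $c_0>0$ such that, if a schedule with horizon $H\le c_0\log K$ exists, then some coarsening of length $m$ makes $Q(w)$ exactly proportional to $\prod_av_{a,w_a}$.

### 5.2 The Two Thresholds

**Theorem 8:** In the setting of Section 5.1, there are $c,C>0$, depending only on $B,x,x',\kappa$, such that the following holds for all large $K$.

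(a) If $x'$ is not an affine function of $x$, then
$$d_m(\theta,\theta')=0\ \text{ for } m\le c\log\log K,\qquad d_m(\theta,\theta')\ge K^{-C}\ \text{ for } m\ge C\log\log K.$$

(b) If $x'=\alpha x+b$ with $b\ne0$, then
$$d_m(\theta,\theta')=0\ \text{ for } m\le c\log K,\qquad d_m(\theta,\theta')\ge K^{-C\log K}\ \text{ for } m\ge C\log K.$$

The remaining comparisons are immediate. Proportional profiles define the same PL distribution, and profiles that order the classes differently are separated at $m=2$ by Lemma 2.

As an illustration, take three equally large classes with weights $(1,2,3)$. Pairs suffice to exclude $(2,1,3)$. Excluding $(1,2,4)$ takes lists of length $\Theta(\log\log K)$, and excluding $(2,3,4)$ takes lists of length $\Theta(\log K)$.

## 6. Arbitrary Weights

We now drop the class structure. The first result follows directly from Lemma 4.

**Theorem 9:** Fix $\gamma>0$. There is $C=C(B,\gamma)$ such that, for large $K$ and all $\theta,\theta'\in[1,B]^K$, the following holds. If $d_m(\theta,\theta')=0$ for some $m\ge C\log\log K$, then one can remove at most $C\log\log K$ items so that no $\gamma$-bent triple remains.

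The negative direction needs a different construction, because distinct weights impose a separate constraint for every list. We first express a distortion of the weights through two Laplace transforms, and then show that a coarsening can reveal the transform alone, up to a very small error.

**Lemma 10:** Let $\psi:[1,B]\to[1,B]$ be continuous and nondecreasing, and let $\eta>0$. There are an integer $W$, probability measures $\nu,\nu'$ on $[1,W]$ with bounded densities, and a smooth map $\tilde\psi:[1,B]\to[1,B]$ with positive derivative, such that $|\tilde\psi-\psi|\le\eta$ and $\hat\nu(y)=\hat\nu'(\tilde\psi(y))$ on $[1,B]$.

**Lemma 11:** Fix an integer $W$ and a probability measure $\nu$ on $[1,W]$ with bounded density. Put $k_1=1$ and $k_{a+1}=(k_a+1)W+1$. There is $c>0$ such that, for large $K$, all $m\le c\log\log K$ and all $\theta\in[1,B]^K$, some coarsening brings $q_{\theta,\lambda}$ within total variation $K^{-c(\log\log K)/m}$ of the distribution
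$$q^*(i_1,\dots,i_m)\ \propto\ \prod_{a=1}^m(1-z_{i_a})\,z_{i_a}^{k_a},\qquad z_i=\hat\nu(\theta_i).$$

**Theorem 12:** Fix a continuous nondecreasing $\psi:[1,B]\to[1,B]$ and $\eta>0$. There are $c>0$ and a smooth $\tilde\psi:[1,B]\to[1,B]$ with positive derivative and $|\tilde\psi-\psi|\le\eta$ such that, for large $K$, **every** $\theta\in[1,B]^K$ and every $m\le c\log\log K$,
$$d_m\big(\theta,\tilde\psi(\theta)\big)\le K^{-c(\log\log K)/m}.$$
Here $\tilde\psi$ is applied to each coordinate.

For example, let $\theta$ be evenly spaced in $[1,B]$, let $\psi\equiv1$, and let $2\le m=o(\log\log K)$. Both $\theta$ and $\tilde\psi(\theta)$ have gaps of order $1/K$, so their common ranking can be learned from polynomially many observations. Yet no polynomial sample can decide, under all coarsenings, whether the best item beats the worst with probability $B/(B+1)$ or with probability below $1/2+\eta$.

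Theorem 8(a) shows that a superpolynomial lower bound for all $\theta$ and $\psi$ cannot extend to $m\gg\log\log K$.

## 7. Summary and Conclusion

Rank dependence protects the order of the PL weights for all list lengths $m\ge2$. For fixed profiles on at least three large classes, it protects ratios of weight differences only from length $\Theta(\log\log K)$ on, and ratios of weights only from length $\Theta(\log K)$ on. For lists of bounded length, and pairs in particular, no method can remove the bias caused by coarsening with a polynomial sample in the worst case, even if the weights are evenly spaced. This justifies the ordinal target chosen in earlier work, unless more is assumed about the coarsening.

Several questions remain. We have established the second threshold only for class-structured weights, and we do not know whether polynomially many observations suffice above it. Nor do we know whether the exponent in Theorem 12 is optimal for evenly spaced weights. Finally, the positive results concern identification and testing. Efficient estimators based on Lemmas 4 and 5 are still to be developed.

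---

# Supplementary Material

## A. Proof of Lemma 2

It suffices to treat a fixed set of ranks. The list and the order of the unlisted items then determine the full ranking. Divide its probability (1) by the PL probability of the order of the unlisted items.

Each listed item contributes a factor of at least $1/(BK)$. The $l$-th unlisted item from the end contributes at least $l/(l+mB)$, which is at least $(l/(l+1))^{mB}$ by Bernoulli's inequality. Summing over the orders of the unlisted items gives $q(\tau)\ge(BK)^{-m}K^{-mB}$.

Exchanging $i$ and $j$ leaves the product of the numerators in (1) unchanged. It decreases no denominator and increases at least one by $\theta_i-\theta_j$. All denominators are at most $BK$, which proves the second claim. ∎

## B. Proofs of Lemma 4 and Theorem 9

**Arrangement.** Put one triple in the three middle places. Call its items $1,2,3$, with weights $y_1<y_2<y_3$ under $\theta$.

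From each of the other triples $(i,j,k)$, choose one of the pairs $(i,j)$ and $(j,k)$. Let $\delta_a,\delta'_a\in[\gamma,B]$ be the weight differences of the $a$-th chosen pair. The two available values of $\log(\delta'_a/\delta_a)$ differ by at least $\gamma$. We can therefore choose the pairs successively so that
$$\big|\log(\delta'_{a+1}/\delta_{a+1})-\log(\delta'_a/\delta_a)\big|\ge\gamma/2. \tag{3}$$

Pair $a$ occupies places $J+1-a$ and $J+3+a$. In (2), let $Y_a$ be the time between these places, and let $g,h$ be the two successive time gaps between the middle places. Then $g+h\le Y_1\le\dots\le Y_J$.

In *state* $a\in\{0,\dots,J\}$, the heavier item comes first in pairs $1,\dots,a$, and the lighter item comes first in the other pairs. Write $q_a(\cdot)$ for the probability of the list in state $a$ with a given middle order. Define
$$U_a=q_a(3,2,1)-q_a(2,3,1),\qquad V=q_0(2,1,3)-q_0(1,2,3).$$
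By Lemma 2, each difference is at least $c/K$ times its first term. Hence
$$K^{-Cm}\le U_a,U'_a\le1,\qquad U'_a/U_a=1+O(1/K),\qquad V'/V=1+O(1/K). \tag{4}$$

**Monotonicity.** By (2), the integrands for $U_0$ and $V$ are a common nonnegative factor times, respectively,
$$k_U=e^{-y_1h}\,g\int_{y_1+y_2}^{y_1+y_3}e^{-zg}\,dz,\qquad k_V=e^{-y_3h}\,g\int_{y_1+y_3}^{y_2+y_3}e^{-zg}\,dz.$$
In particular, the integrand for $U_0$ defines a positive measure $\mu$, and
$$U_a=\int e^{\delta_1Y_1+\dots+\delta_aY_a}\,d\mu.$$
Let $\langle\cdot\rangle_a$ be expectation under the normalized measure in this integral. Put $s_a=\delta_a^{-1}\log(U_a/U_{a-1})$. Since
$$U_a/U_{a-1}=\langle e^{\delta_aY_a}\rangle_{a-1}=1/\langle e^{-\delta_aY_a}\rangle_a,$$
Jensen's inequality gives $\langle Y_a\rangle_{a-1}\le s_a\le\langle Y_a\rangle_a$. As $Y_a\le Y_{a+1}$, we obtain
$$\langle Y_1\rangle_0\le s_1\le s_2\le\dots\le s_J.$$
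The same holds in the primed model.

**The first term is bounded below.** The formulas for $k_U$ and $k_V$ show that
$$e^{-B(g+h)}\le\frac{k_V/(y_2-y_1)}{k_U/(y_3-y_2)}\le1.$$
Taking $\langle\cdot\rangle_0$ and using Jensen's inequality again,
$$0\le\Gamma:=\log\frac{U_0/(y_3-y_2)}{V/(y_2-y_1)}\le Bs_1.$$
Likewise $0\le\Gamma'\le Bs'_1$. The middle triple is bent, so (4) gives $|\Gamma-\Gamma'|\ge\gamma/2$. Thus one of $s_1,s_1'$ is at least $\gamma/(2B)$. By (4), $\delta_as_a=\delta'_as'_a+O(1/K)$ for every $a$. Hence both $s_1$ and $s_1'$ are at least some $c>0$.

**Growth.** It follows that $\log(s_a/s'_a)=\log(\delta'_a/\delta_a)+O(1/K)$. Both sequences are nondecreasing, so (3) implies
$$\log\frac{s_{a+1}}{s_a}+\log\frac{s'_{a+1}}{s'_a}\ge\frac\gamma3.$$
Therefore $s_Js'_J\ge ce^{\gamma J/3}$. By (4), $s_Js'_J\le(CJ\log K)^2$. This forces $J\le C\log\log K$ and proves Lemma 4. ∎

For Theorem 9, let $J$ be the least integer above the bound in Lemma 4. If $d_m=0$ for some $m\ge2J+3$, then $d_{2J+3}=0$. A maximal family of disjoint bent triples therefore has at most $J$ members. Remove their items. ∎

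## C. Proof of Lemma 5

We first record a fact about rare events.

> $(\ast)$ Let $m\le\log^2K$, and let an event $F$ have unconditional probability at most $e^{-K^{1/3}}$. Given any list, both the probability of $F$ and the expectation of $T_a\mathbf 1_F$ are at most $e^{-K^{1/4}}$. Conditioning further on the complement of $F$ changes the expectation of $T_a$ by at most $1/K$.

This follows from the Cauchy–Schwarz inequality, from $\mathbb EX_i^2\le2$, and from $q(\tau)\ge\exp(-C\log^3K)$.

Now let $\tilde w$ arise from $w$ by changing class $k$ in place $a$ to any other class $l$. Put $\delta=x_k-x_l$, which may have either sign. Fix a list with pattern $w$, and let $i$ be its item in place $a$.

There are at least $\kappa K/2$ unlisted items $j$ of class $l$. Exchanging the clocks of $i$ and $j$ replaces $i$ by $j$ in the list, and multiplies the joint density of the clocks by $e^{\delta(X_i-X_j)}$. Averaging over these $j$ gives
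$$\frac{Q(\tilde w)}{Q(w)}=\mathbb E_w\big[e^{\delta T_a}Z\big],\qquad Z=\operatorname*{avg}_je^{-\delta X_j}.$$

Unconditionally, the variables $e^{-\delta X_j}\mathbf 1\{X_j\le2\beta\log K\}$ are independent and lie in $[0,K^{1/8}]$. Their mean is $(x_l/x_k)(1-K^{-2\beta x_k})$. By Hoeffding's inequality with deviation $K^{-1/8}$,
$$Z\ge(x_l/x_k)(1-CK^{-2\beta})$$
outside an event of probability $e^{-\kappa\sqrt K}$. Restrict the expectation to the complement of that event, and apply Jensen's inequality and $(\ast)$. This gives
$$\log\frac{Q(\tilde w)/x_l}{Q(w)/x_k}\ge\delta\,\mathbb E_wT_a-K^{-\beta}.$$
Applying this inequality to a step and to its reverse proves both bounds. ∎

## D. Proof of Lemma 7

Let
$$\rho(t)=\sum_{i=1}^K(1-e^{-\theta_it}) \tag{5}$$
be the expected number of clocks below $t$. Its derivative is at least $Ke^{-Bt}$. For small $c_0$, this is at least $K^{9/10}$ on $[0,H+1]$. Note also that $m\le H$.

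For $u\in[n]^m$, let $A_u$ consist of the ranks $\lceil\rho(t_{a,u_a})\rceil$, which are strictly increasing in $a$. Let $Q_u$ be the list probabilities under the coarsening concentrated on $A_u$.

By Hoeffding's inequality, the clock on the $a$-th of these ranks is within $K^{-1/5}$ of $t_{a,u_a}$, except with probability $e^{-cK^{2/5}}$. By $(\ast)$, therefore, $\mathbb E_wT_a=t_{a,u_a}+O(K^{-1/5})$ for every pattern $w$.

Put $v(w)=\prod_av_{a,w_a}$. Change the pattern $u$ into $w$ one place at a time, and apply Lemma 5 at each step. We obtain
$$\tilde M_{w,u}:=\frac{Q_u(w)/v(w)}{Q_u(u)/v(u)}=\big(1+O(mK^{-\beta})\big)M_{w,u},\qquad M=M_1\otimes\dots\otimes M_m.$$

The bound $\|M_a-I\|_\infty\le1/4$ implies
$$\|M\|_\infty\le(5/4)^m,\qquad\|M^{-1}\|_\infty\le(4/3)^m,\qquad M^{-1}\mathbf 1\ge(2/3)^m\mathbf 1.$$
For small $c_0$, we have $4^mmK^{-\beta}\to0$. Hence $\tilde M$ is invertible, and
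$$\|\tilde M^{-1}\mathbf 1-M^{-1}\mathbf 1\|_\infty\le C(20/9)^mmK^{-\beta}<(2/3)^m.$$
So $z=\tilde M^{-1}\mathbf 1$ is positive.

Choose $u$ with probability proportional to $z_uv(u)/Q_u(u)$, and report the items on $A_u$. Then $Q(w)$ is proportional to $v(w)(\tilde Mz)_w=v(w)$. ∎

## E. Proof of Theorem 8

### E.1 Short Lists

By Lemma 7, it suffices to find schedules for $x$ and $x'$ with the same targets and with horizon at most $c_0\log K$.

Put $G_k=-\varepsilon^k$. For small fixed $\varepsilon>0$, the piecewise linear functions through the points $(x_k,G_k)$ and through the points $(x'_k,G_k)$ both have positive, strictly decreasing slopes. So there are $\sigma_l>0$ with
$$G_k<G_l+\sigma_l(x_k-x_l)\qquad(k\ne l),$$
and there are corresponding $\sigma'_l>0$ for $x'$.

For the target $(e^{-\xi G_k})_k$ and the times $\xi\sigma_l$, the matrix in Definition 6 has entries
$$(x_k/x_l)\exp\big(-\xi[G_l+\sigma_l(x_k-x_l)-G_k]\big).$$
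It tends to the identity as $\xi\to\infty$. Fix $\xi_0$ such that this matrix and its primed counterpart are within $1/4$ of the identity for all $\xi\ge\xi_0$. Let $W$ be a large constant.

For (a), take
$$v_{a,k}=e^{-\xi_0W^aG_k},\qquad t_{a,l}=\xi_0W^a\sigma_l,\qquad t'_{a,l}=\xi_0W^a\sigma'_l.$$
These are schedules with horizon $CW^m$. This is at most $c_0\log K$ when $m\le c\log\log K$.

For (b), note that $\alpha>0$ and take
$$v_{a,k}=e^{-\xi_0G_k-aWx_k},\qquad t_{a,l}=\xi_0\sigma_l+aW,\qquad t'_{a,l}=\xi_0\sigma'_l+aW/\alpha.$$
Since $(x'_k-x'_l)/\alpha=x_k-x_l$, the terms containing $a$ cancel in both matrices. These are therefore schedules with horizon $Cm$. This is at most $c_0\log K$ when $m\le c\log K$.

### E.2 A Path of Patterns

By monotonicity of $d_m$, each lower bound needs to be proved at only one length, which will be below $\log^2K$.

Select three classes, one of them the lightest, and rename them $1,2,3$ in increasing order of weight. In case (a), select them so that their points $(x_k,x'_k)$ are not collinear.

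Start from the pattern $w^0=(3,\dots,3)$. For $a=1,\dots,m$, lower place $a$ from 3 to 2 and then from 2 to 1. This gives patterns $w^0,\dots,w^{2m}$, ending in $(1,\dots,1)$. Let $s_j$ be the slope of step $j$, and let $\delta_j$ be its weight difference. Lemma 5 and $T_a\le T_{a+1}$ give, in both models,
$$s_j\ge-CK^{-\beta},\qquad s_{j+1}\ge s_j-CK^{-\beta}. \tag{6}$$

If step $j$ lowers class $k$ to class $l$, and if $Q'/Q=1+o(1)$ at both of its ends, then
$$\delta_js_j-\delta'_js'_j=\log\frac{x_k}{x'_k}-\log\frac{x_l}{x'_l}+o(1). \tag{7}$$

### E.3 Long Lists, Case (b)

Suppose that $|q-q'|\le K^{-2}q$ for all lists. We have $\delta'_j=\alpha\delta_j$. By (7), the difference $s_j-\alpha s'_j$ alternates, up to $o(1)$, between the secant slopes of $y\mapsto\log(y/(\alpha y+b))$ on $[x_2,x_3]$ and on $[x_1,x_2]$.

As $b\ne0$, this function is strictly concave or strictly convex, so the two secant slopes differ. By (6), the sum $s_j+\alpha s'_j$ must then increase by at least some $c>0$ at each step. Hence
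$$\sum_j(s_j+\alpha s'_j)\ge cm^2.$$

On the other hand, $\sum_j\delta_js_j$ telescopes, and it is at most $Cm\log K$ by Lemma 2. The same holds in the primed model. Together with (6), this gives $m\le C_1\log K$.

At $m=\lfloor C_1\log K\rfloor+1$, therefore, every pair of coarsenings admits a list with $|q-q'|>K^{-2}q\ge K^{-C\log K}$.

### E.4 Long Lists, Case (a)

A triple with one item from each selected class is $\gamma$-bent for a fixed $\gamma>0$. Let $J$ be the least integer above the bound in Lemma 4, and let $m=2J+3$. Suppose that $\mathrm{TV}(q,q')\le K^{-p}$, with a constant $p$ to be chosen. We show that the hypothesis of Lemma 4 holds, which is a contradiction.

Put $P(w)=K^mQ(w)$. The probability of observing pattern $w$ lies between $(\kappa/2)^mP(w)$ and $P(w)$. Since $m=O(\log\log K)$,
$$|P(w)-P'(w)|\le K^{1-p}. \tag{8}$$

By Lemma 5, lowering a class multiplies $P$ by at least $1/(2B)$. Some pattern has probability at least $n^{-m}$. Hence the pattern $w^{2m}$ has probability at least $(\kappa/(4Bn))^m\ge1/K$.

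The largest clock exceeds $t$ with probability at most $Ke^{-t}$. By symmetry within classes, conditioning on a pattern or on one of its lists gives the same law of $T_m$. So $\mathbb E_{w^{2m}}T_m\le2\log K+1$. By Lemma 5 and (6), all slopes of the path are at most $3\log K$.

We now walk the path backwards. Suppose that $P(w^i)\ge K^{3-p}$ for all $i\ge j$. By (7) and (8),
$$s_i=(\delta'_i/\delta_i)\,s'_i+O(1)\qquad(i>j).$$
The ratio $\delta'_i/\delta_i$ alternates between two different values. Let $\zeta<1$ be the smaller divided by the larger. If step $i>j$ has the smaller ratio, then (6) in the primed model gives $s_i\le\zeta s_{i+1}+C$. For the other steps, (6) gives $s_i\le s_{i+1}+C$.

The slopes thus decay geometrically, up to an additive constant, as we walk backwards. Including the bound $s_j\le3\log K$, we get
$$\sum_{i\ge j}|s_i|\le C\log K+Cm.$$
Since $P(w^{i-1})\ge e^{-\delta_is_i}P(w^i)$, it follows that $P(w^{j-1})\ge K^{-C_2}$. Here $C_2\geq1$ depends on neither $j$ nor $p$.

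Take $p=C_2+5$. The induction starts at $j=2m$ and continues down to $P(w^0)\ge K^{-C_2}$. Every pattern on the three selected classes arises from $w^0$ by lowering, so it has $P\ge(2B)^{-m}K^{-C_2}\ge K^{-C_2-1}$. By (8), $|q-q'|\le K^{-2}q$ for all lists on these classes. This contradicts Lemma 4, and so $d_m>K^{-p}$. ∎

## F. Proof of Lemma 10

After approximating $\psi$ and decreasing $\eta$, we may assume that $\psi$ is smooth, has positive derivative, and takes values in $[1+\eta,B-\eta]$.

Put $f_2(y)=A_0-e^{-Ay}$ and $f_1=f_2\circ\psi$. For large $A$, both functions are concave on $[1,B]$ with positive derivative. For large $A_0$, all their tangents have positive intercept.

Let $f$ be either function and let $\varepsilon>0$. Choose finitely many tangents $b_l+\sigma_ly$ whose minimum is within $\varepsilon/2$ of $f$. Add one line with intercept $b_0=0$ that lies above $f$ on $[1,B]$.

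Let $\nu_\xi$ be the mixture of the uniform distributions on $[\xi\sigma_l,\xi\sigma_l+1]$, with weights proportional to $e^{-\xi b_l}$. As $\xi\to\infty$,
$$-\xi^{-1}\log\hat\nu_\xi(y)\longrightarrow\min_l(b_l+\sigma_ly)$$
uniformly on $[1,B]$. Using one large $\xi$ for both functions, we obtain $\nu$ and $\nu'$ on some interval $[1,W]$. The functions $-\xi^{-1}\log\hat\nu$ and $-\xi^{-1}\log\hat\nu'$ are within $\varepsilon$ of $f_1$ and $f_2$, respectively.

Take $2\varepsilon$ smaller than every increment of $f_2$ over a subinterval of $[1,B]$ of length $\eta$. Then
$$\hat\nu'(\psi(y)+\eta)<\hat\nu(y)<\hat\nu'(\psi(y)-\eta).$$
Both transforms are smooth with negative derivative. Hence $\tilde\psi=(\hat\nu')^{-1}\circ\hat\nu$ has the required properties. ∎

## G. Proofs of Lemma 11 and Theorem 12

Put $H=(3W)^m$, and take $c$ so small that $H\le(\log K)^{1/4}$. Quantities of the form $e^{CmH}$ or $(\log K)^{Cm}$ are then $K^{o(1)}$. All estimates below are uniform in $\theta$ and $m$.

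### G.1 A Density on Times

Let $\mathcal C$ be the set of $t\in[1,H]^m$ with $t_{a+1}\ge t_a+1$ for all $a<m$. We work in the Banach space of Lipschitz functions on $\mathbb R^m$ that vanish outside $\mathcal C$. The norm $\|g\|$ is the supremum of $|g|$ plus its Lipschitz constant for the maximum norm.

Let $\bar\nu(t)=\nu((t,\infty))$ for $t\ge0$, and $\bar\nu(t)=0$ for $t<0$. Its Laplace transform is $(1-\hat\nu(y))/y$. Define
$$h_a=\bar\nu*\nu^{*k_a},\qquad g_0(t)=\prod_ah_a(t_a).$$
For a list with weights $y=(\theta_{i_1},\dots,\theta_{i_m})$, we then have
$$\Big(\prod_ay_a\Big)\hat g_0(y)=\prod_a(1-z_{i_a})z_{i_a}^{k_a}. \tag{9}$$

The function $h_a$ takes values in $[0,1]$, is supported in $[k_a,(k_a+1)W]$, and has integral at least 1. Its Lipschitz constant is at most twice the supremum of the density of $\nu$. Hence $g_0$ vanishes outside $\mathcal C$, and $\|g_0\|\le Cm$.

Also $\max h_a\ge1/H$. So there is a cube $\mathcal B\subset\mathcal C$, with side of order $1/H$, on which $g_0\ge(2H)^{-m}=K^{-o(1)}$.

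By (2) and (9), we would be done if we could make $\mathbb E\lambda(R^S(t))$ equal to $g_0(t)$. The next step achieves this up to a polynomially small error of a special form. The step after it cancels that error.

### G.2 From Times to Ranks

Let $L=\lceil\log\log K\rceil$, and let $\rho$ be as in (5). Given $g$, consider the function $g(\rho^{-1}(r_1),\dots,\rho^{-1}(r_m))$ on $\mathbb Z^m$, set to zero where it is undefined. Apply to it, $L$ times in each coordinate, a moving average over $\lceil\sqrt K\rceil$ consecutive integers. Call the result $\lambda_g$.

On $[0,H+1]$, the derivative of $\rho$ is at least $K^{1-o(1)}$. Therefore $\lambda_g$ is supported on vectors with $0\le r_1\le\dots\le r_m\le K-m$. It is a signed, unnormalized coarsening that depends linearly on $g$, and it is nonnegative if $g$ is.

Let $\nabla_b$ be the forward difference in coordinate $b$. Applying any $l\le L$ such differences to $\lambda_g$ gives a function bounded by $(2/\sqrt K)^l\|g\|$, since each difference can be paired with its own moving average.

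Fix a list with item set $S$ and weights $y$. Let $F_g$ be the integral in (2) with $\lambda=\lambda_g$.

**Claim.** There are signed measures $\sigma_0,\dots,\sigma_{L-1}$, linear in $g$ and independent of the list, such that
$$F_g=\hat g(y)+\sum_{l<L}\hat\sigma_l(y)+O\big(K^{-L/3}\|g\|\big). \tag{10}$$
The measure $\sigma_l$ is supported in $[0,(l+1)(H+1)]^m$ and has total variation norm at most $K^{-\max(l,1)/3}\|g\|$.

*Proof of the claim.* By Hoeffding's inequality for $R^S_m$, the region $t_m>H+1$ contributes at most $e^{-\sqrt K}\|g\|$ to $F_g$. So let $t_m\le H+1$.

Write $R(t)=R^\emptyset(t)$ for the counts over all items. Adding one item of weight $y_a$ to the counts acts on functions on $\mathbb Z^m$ by the operator
$$\omega_a=I+\sum_{b=1}^m(1-e^{-y_at_b})\,\nabla_b\,\Sigma_b,$$
where $\Sigma_b$ shifts the coordinates $b+1,\dots,m$ by one. Put $\mathcal E=\prod_a\omega_a-I$. Then $\mathbb Ef(R(t))=\mathbb E[(I+\mathcal E)f](R^S(t))$ for every $f$. The finite geometric series gives
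$$\mathbb E\lambda_g(R^S(t))=\sum_{l<L}\mathbb E\big[(-\mathcal E)^l\lambda_g\big](R(t))+\mathbb E\big[(-\mathcal E)^L\lambda_g\big](R^S(t)). \tag{11}$$

The operator $\mathcal E$ is a sum of at most $(2m+1)^m$ terms. Each is $\pm e^{-\langle y,v\rangle}$, with $v\in[0,H+1]^m$, times a shift and between 1 and $m$ differences.

For $1\le l\le L$, it follows that $\mathcal E^l\lambda_g$ is a linear combination of exponentials $e^{-\langle y,v\rangle}$ with $v\in[0,l(H+1)]^m$. The coefficients do not depend on the list. The sum of their suprema is at most
$$\big(2(4m+2)^m/\sqrt K\big)^l\|g\|.$$
Multiply (11) by $e^{-\langle y,t\rangle}$ and integrate over $t$. The terms with $1\le l<L$ give the measures $\sigma_l$, and the last term gives the error in (10).

For $l=0$, let $\sigma_0$ have density $\mathbb E\lambda_g(R(t))-g(t)$ on the region of integration. We have $\mathbb E|R_a(t)-\rho(t_a)|\le\sqrt K$, and the moving averages displace each coordinate by at most $L\lceil\sqrt K\rceil$. The function $g\circ\rho^{-1}$ has Lipschitz constant at most $K^{-1+o(1)}\|g\|$. So the density of $\sigma_0$ is bounded by $K^{-1/2+o(1)}\|g\|$, which proves the claim.

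### G.3 Cancelling the Moments of the Error

Let $D=\lfloor c_1(\log K)/m\rfloor$, with a small constant $c_1>0$. For each $u\in[0,\infty)^m$, there is a Lipschitz function $\phi_u$ supported in $\mathcal B$ such that
$$\int\phi_u(t)P(t)\,dt=P(u)$$
for all polynomials $P$ of total degree less than $D$, and
$$\|\phi_u\|\le K^{o(1)}\big(CH(H+\|u\|_\infty)\big)^D. \tag{12}$$

To construct it, rescale $\mathcal B$ to $[-1,1]^m$. Let $p_j$ be the orthonormal polynomials for the weight $1-t^2$ on $[-1,1]$. In the rescaled coordinates, take
$$\phi_u(t)=\prod_a(1-t_a^2)_+\sum_{j_1+\dots+j_m<D}\ \prod_ap_{j_a}(u_a)\,p_{j_a}(t_a).$$
The reproducing property follows from orthonormality. For (12), we use three standard bounds:

- $\max_{[-1,1]}|p_j|\le C(j+1)^2$ (Szegő, 1975, §7.32).
- By Markov's inequality, the derivative of $p_j$ on $[-1,1]$ is at most $j^2$ times this maximum.
- By the extremal property of Chebyshev polynomials, $|p_j(u)|$ is at most $(2|u|)^j$ times this maximum when $|u|\ge1$.

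The sum has at most $D^m$ terms, and undoing the rescaling costs a factor $(CH)^{m+1}$. This gives (12).

Since $\log H=O(m)$, we can choose $c_1$ so that $\|\phi_u\|\le K^{(l+1)/20}$ on the support of $\sigma_l$, and so that $(l+1)^D\le K^{l/20}$, for all $l$. The linear operator
$$\mathcal Rg=\sum_{l<L}\int\phi_u\,d\sigma_l(u)$$
then has norm at most $\sum_lK^{(l+1)/20-\max(l,1)/3}\le K^{-1/5}$.

Let $g=(I+\mathcal R)^{-1}g_0$. Then $\|g\|\le Cm$ and $g=g_0-\mathcal Rg$. The function $\mathcal Rg$ is supported in $\mathcal B$ and bounded by $CmK^{-1/5}$, whereas $g_0\ge K^{-o(1)}$ there. Hence $g\ge0$.

By (10),
$$F_g-\hat g_0(y)=\hat\mu(y)+O(mK^{-L/3}),\qquad\mu=\sum_{l<L}\sigma_l-(\mathcal Rg)\,dt.$$
The signed measure $\mu$ annihilates all polynomials of degree less than $D$. Taylor's formula for $e^{-\langle y,u\rangle}$ and the bounds on the $\sigma_l$ and on $\mathcal Rg$ therefore give
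$$|\hat\mu(y)|\le\frac{(Bm)^D}{D!}\int\|u\|_\infty^D\,d|\mu|(u)\le\frac{(2BmH)^D}{D!}\le(\log K)^{-D/2}.$$
The last expression is at most $K^{-c_1(\log\log K)/(3m)}$.

Finally, $\hat g_0(y)\ge e^{-BmH}=K^{-o(1)}$. Hence, for some $c_2>0$ and uniformly over all lists,
$$F_g=\big(1+O(K^{-c_2(\log\log K)/m})\big)\,\hat g_0(y).$$
Normalize $\lambda_g$ to a probability distribution. By (2) and (9), Lemma 11 follows after decreasing $c$. ∎

### G.4 Proof of Theorem 12

Take $\nu,\nu',W$ and $\tilde\psi$ from Lemma 10. Apply Lemma 11 to $(\theta,\nu)$ and to $(\tilde\psi(\theta),\nu')$. The exponents $k_a$ are the same in both cases. So are the numbers $z_i=\hat\nu(\theta_i)=\hat\nu'(\tilde\psi(\theta_i))$. Both models therefore approximate the same distribution $q^*$. The triangle inequality completes the proof, after decreasing $c$ once more. ∎
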